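# The Price of a Random Transition: Minimax Regret under Linear $Q^*$ Realizability with a Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning when only the optimal $Q$-function is linear in $d$ known features and every suboptimal action loses at least $\Delta$. This problem is tractable if the learner can return to a state at will, and exponentially hard in general stochastic MDPs. We determine the regret between these extremes. Suppose that rewards are noisy, initial states are arbitrary, and each episode of length $H$ contains at most $k$ random transitions, each announced when it occurs. For every fixed $k$, once $d$ and $H$ exceed logarithmic thresholds, the minimax regret over $T$ episodes and arbitrary finite action sets is
$$
\widetilde\Theta\left(\min\left\{T,\ \frac{d^2H}{\Delta^2}\Big(\frac{\sqrt d}{\Delta}\Big)^{k}\right\}\right).
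$$
The upper bound is attained in polynomial time per episode, without a simulator.

Our algorithm keeps one return from each deterministic stretch of a trajectory and marks the returns that later exploration may have biased. We show that it can keep exploring only if an $\widetilde\Omega(\Delta/\sqrt d)$ fraction of its data is marked. For deterministic dynamics, we also replace the gap by a margin condition with any positive exponent and obtain the optimal rate.

## 1 Introduction

One of the most basic assumptions in reinforcement learning (RL) with function approximation is linear $Q^*$ realizability: the optimal action-value function is linear in a known feature map. It constrains neither the values of other policies nor the Bellman backups of other functions. On its own, it does not permit efficient learning, even with a simulator (Weisz et al., 2021).

A suboptimality gap changes the picture. Once the values at a state are known to within the gap, the greedy action is exactly optimal, so errors stop propagating to earlier steps. This gives polynomial sample complexity with a generative model (Du et al., 2020a), with the ability to revisit states (Li et al., 2021), and in deterministic systems with a fixed start (Du et al., 2020b). In each of these settings the learner can sample the same state repeatedly. When it cannot, Wang et al. (2021) show that $2^{\Omega(\min\{d,H\})}$ episodes may be necessary, even with a constant gap.

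Their hard instance is random at every step. Many tasks are random at only a few: a puzzle is drawn and then solved, a card game has a few deals, or a program makes a few calls to an unpredictable tool. The known results leave these tasks unresolved. To our knowledge, no polynomial bound was known even when the initial state and the rewards are the only sources of randomness. We therefore ask how much each random transition costs.

We answer this question up to logarithmic factors.

- **Random initial states are tractable.** With deterministic transitions, the regret is $\widetilde O(d^2H/\Delta^2)$, even if an adversary picks the initial states. A margin condition can replace the gap (Theorem 1 and Corollary 1).
- **Each random transition costs a factor of at most $\widetilde O(\sqrt d/\Delta)$.** With $k$ of them, our algorithm plays optimally in all but $\widetilde O(d^{2+k/2}H/\Delta^{2+k})$ episodes, however long it runs (Theorem 2).
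- **The exponents of $d$, $H$ and $\Delta$ are all optimal.** A matching lower bound holds with i.i.d. initial states (Theorem 3). In particular, the regret scales as $\Delta^{-2}$ already at $k=0$, whereas linear MDPs admit $\Delta^{-1}$ (He et al., 2021).

Here $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ treat $k$ as fixed and hide logarithmic factors. The theorems give the dependence on $k$ explicitly.

## 2 Related Work

**Linear $Q^*$ Realizability.** Table 1 lists the closest results. Wen and Van Roy (2013) need no gap, but their rewards and transitions are noise-free. Du et al. (2019) allow random transitions under a low-variance condition, which bounds the second moment of $V^*-V^\pi$ by a constant times its squared mean for every policy $\pi$. Random initial states can already violate this condition: a policy that errs only on a set of starts of probability $p$ has ratio at least $1/p$. Wang et al. (2021) also give an upper bound under hypercontractivity of the features. We assume neither condition.

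| | Setting | Result |
|---|---|---|
| Wen and Van Roy (2013) | deterministic transitions and rewards | polynomial |
| Du et al. (2019) | gap, low variance | polynomial |
| Du et al. (2020b) | gap, deterministic transitions, fixed start | polynomial |
| Li et al. (2021) | gap, states can be revisited | polynomial |
| Wang et al. (2021) | gap, all transitions random | $2^{\Omega(\min\{d,H\})}$ |
| This work | gap, arbitrary starts, $k$ random transitions | $\widetilde\Theta(d^{2+k/2}H/\Delta^{2+k})$ |

*Table 1: Learning under linear $Q^*$ realizability.*

**Deterministic Dynamics with Random Starts.** This model has been solved under linear Bellman completeness (Wu et al., 2024; Mhammedi et al., 2026) and under linearity of every policy's $Q$-function (Ke et al., 2026). Both assumptions are stronger than linearity of $Q^*$, and both dispense with the gap. We use the rule of Ke et al. (2026) of recording only the last uncertain step of a deterministic trajectory. Schlisselberg et al. (2026) parametrize a different problem by its number of exceptional steps, which in their case are adversarial.

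**Regression with Biased Labels.** Our estimator down-weights samples of high leverage, as He et al. (2022) do for corrupted bandits. Its confidence width adapts the misspecification bonus of Lattimore et al. (2020) by attaching an observed mark to each sample. The usual corruption analysis would lose $d/\Delta$ per random transition. Lemma 4 reduces this to $\sqrt d/\Delta$.

**Lower Bounds.** Our hard instance alternates two known devices: the geometrically shrinking values of Weisz et al. (2021) and the rarely continuing transitions of Wang et al. (2021). To obtain the right power of $d$, we link two secrets of different sizes by random hashing, in the manner of privacy amplification (Bennett et al., 1995).

## 3 Preliminaries

An MDP has disjoint countable layers $\mathcal S_1,\dots,\mathcal S_H$, a terminal layer of value zero, and a finite action set $\mathcal A$. Playing $a$ at $s\in\mathcal S_h$ draws a reward and a state of the next layer from an unknown joint law. Rewards are nonnegative and sum to at most $1$ along every trajectory from every state. The initial state $s_1^t$ of episode $t$ may be chosen by an adversary who sees the past.

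Write $\operatorname{gap}(s,a)=V^*(s)-Q^*(s,a)$ and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. Let $\operatorname{Mis}(T)$ count the episodes among the first $T$ in which an action of positive gap is played. The regret is
$$
\operatorname{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(V^*(s_1^t)-\sum_{h=1}^H r_h^t\Big).
$$

**Assumption 1 (Linear $Q^*$ Realizability).** The learner knows a map $\phi$ into the unit ball of $\mathbb R^d$ and a number $B\ge1$. For each $h$ there is $\theta_h$ with $\|\theta_h\|_2\le B$ such that $Q^*(s,a)=\langle\phi(s,a),\theta_h\rangle$ on $\mathcal S_h\times\mathcal A$.

**Assumption 2 (Gap).** The learner knows $\Delta\in[0,1]$ such that every positive gap is at least $\Delta$.

Ties between optimal actions are allowed. For $\Delta=0$ the assumption is vacuous.

**Assumption 3 ($k$ Random Transitions).** Some state-action pairs in layers $h<H$ are *chance pairs*. Every other pair has a deterministic next state. No trajectory contains more than $k$ chance pairs, where $k<H$ is known. After each step, the learner is told whether it played a chance pair.

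The announcements are automatic if randomness occurs at $k$ known layers, and unnecessary if $k=0$. Neither the initial state nor the reward noise counts towards $k$.

**Lemma 1.** Condition on the history up to $(s_h,a_h)$. Let $\tau\in\{h+1,\dots,H+1\}$ be a stopping time such that the actions at steps $h<i<\tau$ are optimal. Then
$$
0\le Q^*(s_h,a_h)-\mathbb E\sum_{i\ge h}r_i\le\Pr(\tau\le H).
$$

*Proof.* The first inequality is the optimality of $Q^*$. The Bellman equation and optional stopping give $Q^*(s_h,a_h)=\mathbb E[\sum_{h\le i<\tau}r_i+V^*(s_\tau)]$. The second inequality follows because rewards are nonnegative and $V^*(s_\tau)\le\mathbf 1\{\tau\le H\}$. ∎

The same argument, stopped at the first suboptimal action of an episode, gives $\operatorname{Reg}(T)\le\mathbb E\operatorname{Mis}(T)$. It therefore suffices to bound mistakes.

## 4 Warmup: Deterministic Transitions

This section treats $k=0$ and allows $\Delta=0$.

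### 4.1 The Algorithm

**Datasets.** Each layer has a dataset $\mathcal D_h$ of pairs $(\phi_i,y_i)$, initially empty. For a failure probability $\delta$, put
$$
\Sigma_h=B^{-2}I+\sum_i\phi_i\phi_i^\top,\qquad
\hat\theta_h=\Sigma_h^{-1}\sum_i\phi_iy_i,\qquad
\beta_0=1+\sqrt{d\ln(1+TB^2)+2\ln(H/\delta)}.
$$

**Certified Actions.** An action $a$ is *certified* at $s\in\mathcal S_h$ if, for every action $a'$,
$$
\langle\phi(s,a)-\phi(s,a'),\hat\theta_h\rangle-\beta_0\|\phi(s,a)-\phi(s,a')\|_{\Sigma_h^{-1}}\ge-\Delta/2. \tag{1}
$$
Both of our algorithms break ties by a fixed order.

> **Algorithm 1.** In each episode:
>
> 1. At step $h$, play a certified action if there is one. Otherwise *explore* by playing an action that maximizes $\|\phi(s_h,a)\|_{\Sigma_h^{-1}}$.
> 2. If some step explored, let $h$ be the last such step. Add $\big(\phi(s_h,a_h),\sum_{i\ge h}r_i\big)$ to $\mathcal D_h$.

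### 4.2 The Analysis

Whether step $h$ is recorded appears to depend on the future. However, the policy and the transitions are deterministic, so $(s_h,a_h)$ fixes the rest of the path. The selection therefore does not bias the reward noise. If certified actions are optimal, the recorded return also has mean $Q^*(s_h,a_h)$. An induction over episodes gives the following lemma.

**Lemma 2.** With probability at least $1-\delta$, we have $\|\hat\theta_h-\theta_h\|_{\Sigma_h}\le\beta_0$ for all $h$ throughout the first $T$ episodes. On this event, every certified action is optimal.

Fix an optimal policy $\pi^*$ and, with $\min\emptyset=\infty$, define
$$
\operatorname{margin}(s)=\min\{\operatorname{gap}(s,a):\phi(s,a)\ne\phi(s,\pi^*(s))\}.
$$
Let $Z_T(\varepsilon)$ count the episodes that visit a state with $\max\{\Delta,\operatorname{margin}(s)\}<\varepsilon$.

**Theorem 1.** Under Assumptions 1–3 with $k=0$, with probability at least $1-\delta$, Algorithm 1 satisfies
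$$
\operatorname{Mis}(T)\le\frac{128\,\beta_0^2\,dH\ln(1+TB^2)}{\varepsilon^2}+Z_T(\varepsilon)\qquad\text{for all }\varepsilon\in(0,1].
$$

The proofs are in Appendix A. If $\Delta>0$, then $Z_T(\Delta)=0$ and the regret is $\widetilde O(d^2H/\Delta^2)$. Without a gap, taking $\delta=1/T$ and $\varepsilon=(d^2H/T)^{1/(2+\alpha)}$ gives the following.

**Corollary 1.** Let $k=0$, $\alpha>0$ and $T\ge d^2H$, and let the initial states be i.i.d. Suppose that, for all $\varepsilon\in(0,1]$, every policy visits a state of margin less than $\varepsilon$ with probability $O(\varepsilon^\alpha)$. Then Algorithm 1 with $\Delta=0$ has regret $\widetilde O\big((d^2H)^{\alpha/(2+\alpha)}T^{2/(2+\alpha)}\big)$.

## 5 Regret Minimization with Random Transitions

From now on $\Delta>0$. After a random transition, the need to explore depends on which successor was drawn. Discarding a return because of later exploration would condition on that draw and bias the remaining data. We instead keep the return and mark it.

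### 5.1 The Algorithm

**Segments.** The *level* of a step is the number of chance pairs played before it in the episode. The steps of one level form a *segment*, inside which the path is deterministic. We keep a separate dataset $\mathcal D_{h,j}$ for each layer $h$ and level $j\in\{0,\dots,k\}$.

**Parameters.** Let $\ell=C_0\ln\frac{2dHB}{\Delta\delta}$ and set
$$
\zeta=\sqrt{(d+k+1)\ell},\quad \beta=5\zeta,\quad \eta=\frac{\Delta}{6\beta},\quad n=\Big\lceil\frac{4d\ell}{\eta^2}\Big\rceil,\quad \kappa=\frac{27\sqrt{d\ell}}{\Delta}.
$$
We take the absolute constant $C_0$ large enough that
$$
e^\ell\ge\max\{1+nB^2,\ 1+4n\zeta B,\ 1+2\kappa,\ 3H^3/\delta\}. \tag{2}
$$
This is possible because the right side is at most a fixed polynomial in $\ell$ and $2dHB/(\Delta\delta)$.

**Marked Datasets.** A sample consists of a feature $\phi_i$, a return $y_i$, a mark $c_i\in\{0,1\}$ and a weight $w_i\in(0,1]$. A dataset defines
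$$
\Sigma=B^{-2}I+\sum_iw_i\phi_i\phi_i^\top,\qquad \hat\theta=\Sigma^{-1}\sum_iw_i\phi_iy_i,
$$
$$
\operatorname{width}(x)=\beta\|x\|_{\Sigma^{-1}}+\sum_iw_ic_i\,|x^\top\Sigma^{-1}\phi_i|. \tag{3}
$$
The first term of the width accounts for noise. The second accounts for the influence of marked returns on the prediction at $x$.

> **Algorithm 2.** Start with empty datasets. In each episode:
>
> 1. At step $h$ with level $j$, use $\mathcal D_{h,j}$. If some action has $\operatorname{width}(\phi(s_h,a))>\Delta/3$, *explore* by playing it. Otherwise play an action that maximizes $\langle\phi(s_h,a),\hat\theta\rangle$.
> 2. After the episode, consider each level $j$ whose segment contains an exploring step, and let $h$ be the last such step of that segment. Using the current matrix $\Sigma$ of $\mathcal D_{h,j}$, add to it the sample
> $$\phi=\phi(s_h,a_h),\quad y=\sum_{i\ge h}r_i,\quad c=\mathbf 1\{\text{a step after }h\text{ explored}\},\quad w=\min\Big\{1,\frac{\eta^2}{\|\phi\|^2_{\Sigma^{-1}}}\Big\}.$$
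> 3. Empty every dataset that now holds $n$ samples.

The samples that a dataset receives between consecutive emptyings form a *block*.

### 5.2 The Analysis

Call $\mathcal D_{h,j}$ *sound* if $|\langle x,\hat\theta-\theta_h\rangle|\le\operatorname{width}(x)$ for all $x\in\mathbb R^d$. The first lemma shows that marks control the bias of the returns.

**Lemma 3.** Let $\mathcal G$ be the history up to the pair $(s_h,a_h)$ of some episode. The event that this episode adds a sample to $\mathcal D_{h,j}$ is $\mathcal G$-measurable. If all datasets are sound at the start of the episode, then every non-exploring action is optimal, and on that event
$$
0\le\langle\phi,\theta_h\rangle-\mathbb E[y\mid\mathcal G]\le\mathbb E[c\mid\mathcal G].
$$

The next lemma is the source of the factor $\sqrt d/\Delta$. A marked sample can have a large influence on one later query, but its total influence on later queries telescopes.

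**Lemma 4.** Every block of $n$ samples satisfies $\sum_ic_i\ge n/\kappa$.

Each mark at level $j$ can be charged to exploration at a higher level. This gives a recursion over the $k+1$ levels, and the horizon enters only as a linear factor.

**Lemma 5.** On every run, at most $2Hn(1+\kappa)^k$ episodes contain an exploring step.

Lemma 5 also bounds the number of blocks, which allows a union bound over an infinite run.

**Lemma 6.** With probability at least $1-\delta$, all datasets are sound at the start of every episode.

The four lemmas are proved in Appendix B. On the event of Lemma 6, Lemma 3 shows that every mistake occurs in an episode counted by Lemma 5. This proves our upper bound.

**Theorem 2.** Under Assumptions 1–3 with $\Delta>0$, with probability at least $1-\delta$, Algorithm 2 satisfies
$$
\sup_T\operatorname{Mis}(T)=O\left(\frac{d(d+k)H\ell^2}{\Delta^2}\Big(\frac{28\sqrt{d\ell}}{\Delta}\Big)^k\right).
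$$
In particular, for fixed $k$ and $\delta=1/T$, we have $\operatorname{Reg}(T)=\widetilde O(d^{2+k/2}H/\Delta^{2+k})$.

**Time and Space Complexity.** One width costs $O(nd)$ arithmetic operations. An episode therefore takes $O(H|\mathcal A|nd)$ time, and the algorithm stores $O((k+1)Hnd)$ numbers. Both bounds are polynomial in $k$.

**Extension to Misspecification.** Suppose that $Q^*$ is only within $\xi=1/(2\kappa)=\widetilde\Theta(\Delta/\sqrt d)$ of a linear function in sup norm. Adding $\xi$ to every mark preserves Theorem 2, with $28$ replaced by $55$. The details are at the end of Appendix B.

## 6 A Matching Lower Bound

Let $c_0=10^{-12}$ and $\iota=(k+1)\ln(dH/\Delta)$. We have not optimized the constants. Assume that
$$
0<\Delta\le1/32,\qquad H\ge(k+1)\log_2(1/\Delta),\qquad \iota\le c_0d, \tag{4}
$$
and define
$$
T_0=\left\lfloor\frac{c_0\,d^2H}{(k+1)\Delta^2\log_2(1/\Delta)}\Big(\frac{c_0\sqrt{d/\iota}}{\Delta}\Big)^k\right\rfloor .
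$$
We may assume $T_0\ge1$. Note that $T_0\le(dH/\Delta)^{k+2}\le e^{2\iota}$.

### 6.1 The Construction

Within a segment, the part of the value that depends on a secret shrinks from a constant to order $\Delta$. A random transition restores it to a constant, but lets the episode continue only with probability about $\Delta/\sqrt d$. Unless the learner guesses correctly, only the very last reward carries information.

**Two Packings.** Hoeffding's inequality for random sign vectors shows that, for $\gamma\in(0,1)$, the space $\mathbb R^{d-1}$ contains $\lfloor e^{\gamma^2(d-1)/4}\rfloor$ unit vectors with pairwise inner products in $[-\gamma,\gamma]$. We use two such families:

- $u_1,\dots,u_A$ with bound $1/8$, where $A=\lfloor e^{(d-1)/256}\rfloor\ge e^{d/500}$;
- $\bar u_1,\dots,\bar u_m$ with bound $\gamma=5\sqrt{\iota/d}\le1/8$, where $m=32T_0H\le e^{3\iota}$.

The action set is $[A]$. Fix a map $\chi:[A]\to[m]$, to be chosen in Lemma 8. Put $\psi(b)=\bar u_{\chi(b)}$ in segments $0,\dots,k-1$, and $\psi(b)=u_b$ in segment $k$. Let $z(b,a)=\langle\psi(b),\psi(a)\rangle$ if $\psi(b)\ne\psi(a)$, and $z(b,a)=0$ otherwise.

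**One Chain.** Let $L=\lfloor\log_2(1/\Delta)\rfloor-4$ and define
$$
\rho_i=2^{-i-4},\qquad g_0=0,\qquad g_i=g_{i-1}-3\rho_i .
$$
Then $\rho_1=1/32$, $\rho_L\in[\Delta,2\Delta)$ and $g_i\in(-3/16,0]$.

A chain has a secret $a^*\in[A]$ and consists of $k+1$ segments of $L$ steps each. A state at position $i$ of a segment carries a visible label
$$
f:[A]\to[g_{i-1}-\rho_i,\ g_{i-1}+\rho_i].
$$
The first state, called the root, has $f\equiv0$. For an action $b$, let $\sigma=f(b)-g_i\in[2\rho_i,4\rho_i]$ and assign the feature
$$
\phi=\big(\tfrac12+g_i,\ \sigma\psi(b)\big).
$$
The action is a *hit* if $\psi(b)=\psi(a^*)$, and a *miss* otherwise. To *stop with mean $x$* is to receive a Bernoulli($x$) reward and move to absorbing states with zero features and rewards. All other rewards are zero. The dynamics are as follows.

1. A hit stops with mean $\frac12+f(b)$.
2. A miss at position $i<L$ leads to the label $a\mapsto g_i+\sigma z(b,a)$.
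3. A miss at position $L$ of a segment $j<k$ enters the next segment with probability $p=\sigma\gamma/\rho_1$, at the label $a\mapsto\rho_1z(b,a)/\gamma$. Otherwise it stops with mean $\frac12+g_L/(1-p)$.
4. A miss at position $L$ of segment $k$ stops with mean $\frac12+g_L+\sigma z(b,a^*)$.

The chance pairs are those at position $L$ of segments $j<k$. Their continuation probability satisfies
$$
p\le\min\{1/2,\ \bar p\},\qquad \bar p=256\Delta\gamma=1280\Delta\sqrt{\iota/d}. \tag{5}
$$
The states of the chain are all those generated from the root by rules 2 and 3 under arbitrary action sequences. Neither these states nor their features depend on $a^*$.

**The MDP.** Place $R=\lfloor H/((k+1)L)\rfloor$ chains, with independent uniform secrets, in disjoint windows of layers. The initial state selects a chain uniformly at random. Until its window begins, the episode passes through waiting states, where all actions have feature $(\frac12,0)$ and the same successor.

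### 6.2 The Analysis

**Lemma 7.** For all secrets, the MDP satisfies Assumptions 1–3 with $B=\sqrt2$. A miss at a root has gap at least $1/32$.

The small packing makes $p$ small, but it has only $m$ elements. We must show that finding $\chi(a^*)$ is nevertheless as hard as finding $a^*$. Consider the following game, with $q=\lfloor(d/(10^5\Delta))^2\rfloor$.

The secret $a^*$ is uniform on $[A]$. A player makes $q$ adaptive queries $b\in[A]$, each answered by a fresh Bernoulli variable with mean $\frac12+g_L+4\rho_L\langle u_b,u_{a^*}\rangle$. It then lists at most $T_0H$ elements of $[m]$, and wins if $\chi(a^*)$ is among them.

**Lemma 8.** There is a map $\chi$ such that every player, even one that knows $\chi$, wins with probability at most $1/8$.

In $T_0$ episodes, a learner reaches the end of a given chain at most $q/8$ times in expectation. A reduction to the game then gives the lower bound.

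**Theorem 3.** Assume (4). For every algorithm and every $t\le T_0$, the expected suboptimality of episode $t$, averaged over the secrets, is at least $1/50$. Hence some MDP satisfying Assumptions 1–3, with i.i.d. initial states, has $\operatorname{Reg}(T)\ge\min\{T,T_0\}/50$.

Theorems 2 and 3 give the minimax rate stated in the abstract. The rate under a margin condition is also tight.

**Corollary 2.** Let $k=0$, and suppose that $\Delta=(d^2H/T)^{1/(2+\alpha)}$ satisfies (4). Then every algorithm has regret $\widetilde\Omega\big((d^2H)^{\alpha/(2+\alpha)}T^{2/(2+\alpha)}\big)$ on some MDP meeting the conditions of Corollary 1.

The proofs are in Appendix C.

## 7 Discussions and Open Problems

**Unannounced Randomness.** For $k\ge1$, Algorithm 2 needs to know $\Delta$ and where each segment ends. We do not know whether a bound of the form $(dH/\Delta)^{O(k)}$ is possible when chance pairs are hidden. The lower bound holds whether or not they are announced.

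**Few Actions.** Our upper bounds on regret do not depend on the number of actions. Our lower bound uses exponentially many, as do those of Weisz et al. (2021) and Wang et al. (2021). A random transition may cost less when the action set is small.

**Growing $k$.** Our two bounds differ by a factor of $(k\cdot\mathrm{polylog})^{O(k)}$ for $k\ge1$. They do not determine the exact rate when $k$ is comparable to $d$.

## A Missing Proofs in Section 4

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $x_t\in\mathbb R^d$ be predictable, let $e_t$ be conditionally centered and $1$-subGaussian, and let $V_t=\lambda I+\sum_{i\le t}x_ix_i^\top$. Then, with probability at least $1-\delta'$, for all $t$,
$$
\Big\|\sum_{i\le t}x_ie_i\Big\|^2_{V_t^{-1}}\le\ln\frac{\det V_t}{\lambda^d}+2\ln\frac1{\delta'} .
$$

**Proof of Lemma 2.** Fix $h$, and let $\mathcal G_t$ be the history up to $(s_h^t,a_h^t)$. Let $x_t=\phi(s_h^t,a_h^t)$ if episode $t$ records step $h$, and $x_t=0$ otherwise. For the fixed true MDP, all later states and actions of the episode are functions of $\mathcal G_t$. Hence $x_t$ is $\mathcal G_t$-measurable.

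Let $y_t=\sum_{i\ge h}r_i^t$ and $e_t=y_t-\mathbb E[y_t\mid\mathcal G_t]$. Apply the inequality above with $\lambda=B^{-2}$ and $\delta'=\delta/H$. With probability at least $1-\delta$, we have $\|\sum_tx_te_t\|_{\Sigma_h^{-1}}\le\beta_0-1$ for every layer throughout the first $T$ episodes.

On this event, we induct over episodes. Suppose that every return recorded so far has conditional mean equal to the $Q^*$-value of its pair. Then
$$
\hat\theta_h-\theta_h=\Sigma_h^{-1}\Big(\sum_tx_te_t-B^{-2}\theta_h\Big),
$$
which has $\Sigma_h$-norm at most $\beta_0$. By (1), a certified action has gap at most $\Delta/2$. It is therefore optimal, whether $\Delta$ is positive or zero. All steps after the next recorded step are certified, so Lemma 1 with $\tau=H+1$ shows that the next recorded return also has the correct mean. ∎

**Proof of Theorem 1.** Work on the event of Lemma 2. Every episode with a mistake explores, and so records some pair $(s,a)$ at some layer $h$. The action $\pi^*(s)$ was not certified, so it violates (1) against some $a'$. Let $x=\phi(s,\pi^*(s))-\phi(s,a')$, which must be nonzero. Then
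$$
\operatorname{margin}(s)+\frac\Delta2\le\langle x,\theta_h\rangle+\frac\Delta2<2\beta_0\|x\|_{\Sigma_h^{-1}}\le4\beta_0\|\phi(s,a)\|_{\Sigma_h^{-1}}.
$$
If the episode is not counted by $Z_T(\varepsilon)$, the left side is at least $\varepsilon/2$. The new sample then multiplies $\det\Sigma_h$ by at least
$$
1+\frac{\varepsilon^2}{64\beta_0^2}\ge\exp\Big(\frac{\varepsilon^2}{128\beta_0^2}\Big).
$$
Each of the $H$ determinants grows by a factor of at most $(1+TB^2)^d$ in total, which gives the bound. ∎

## B Missing Proofs in Section 5

**Proof of Lemma 3.** The history $\mathcal G$ determines the level of step $h$ and whether that step explores. If $(s_h,a_h)$ is a chance pair, the segment ends there. Otherwise $s_{h+1}$ is determined, and so is $a_{h+1}$, because the datasets do not change during an episode. Repeating this argument shows that $\mathcal G$ determines the rest of the segment. It thus determines whether $h$ is the segment's last exploring step.

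Under soundness, a non-exploring action has gap at most $2\Delta/3$ and is therefore optimal. Apply Lemma 1 with $\tau$ the first exploring step after $h$, for which $c=\mathbf 1\{\tau\le H\}$. ∎

**Proof of Lemma 4.** Number the samples $1,\dots,n$. Let $\Sigma_t$ be the matrix just before sample $t$ is added, and let $\nu_t=\|\phi_t\|_{\Sigma_t^{-1}}$. The choice of weights gives
$$
w_t\nu_t^2\le\eta^2\le1\qquad\text{and}\qquad w_t\nu_t\le\eta .
$$
A sample with $\nu_t>\eta$ multiplies the determinant by $1+\eta^2\ge e^{\eta^2/2}$. By (2), the determinant grows by at most $(1+nB^2)^d\le e^{d\ell}$ over the block. There are thus at most $2d\ell/\eta^2\le n/2$ such samples. Hence the set $J=\{t:\nu_t\le\eta\}$ has $|J|\ge n/2$, and $w_t=1$ on $J$.

A dataset receives at most one sample per episode, so each sample had width greater than $\Delta/3$ with respect to its predecessors. For $t\in J$, the first term of (3) is at most $\beta\eta=\Delta/6$. Summing the second term over $J$ gives
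$$
\frac{\Delta|J|}{6}\le\sum_ic_iw_i\sum_{t\in J,\ t>i}|\phi_t^\top\Sigma_t^{-1}\phi_i|. \tag{6}
$$
By the Sherman–Morrison formula,
$$
\phi_i^\top(\Sigma_t^{-1}-\Sigma_{t+1}^{-1})\phi_i=\frac{w_t(\phi_t^\top\Sigma_t^{-1}\phi_i)^2}{1+w_t\nu_t^2}\ge\frac{w_t}{2}(\phi_t^\top\Sigma_t^{-1}\phi_i)^2 .
$$
Summed over $t>i$, the left side telescopes to at most $\phi_i^\top\Sigma_{i+1}^{-1}\phi_i\le\nu_i^2$. By Cauchy–Schwarz, the inner sum in (6) is then at most $\nu_i\sqrt{2|J|}$. Using $w_i\nu_i\le\eta$ and $\eta^2n\le5d\ell$, we conclude that
$$
\sum_ic_i\ge\frac{\Delta\sqrt{|J|}}{6\sqrt2\,\eta}\ge\frac{\Delta n}{12\,\eta\sqrt n}\ge\frac{\Delta n}{12\sqrt{5d\ell}}\ge\frac n\kappa . \qquad∎
$$

**Proof of Lemma 5.** Consider any finite number of episodes. Let $N_j$ be the number of samples recorded at level $j$. Let $E_j$ be the number of episodes that explore at a level of at least $j$, so that $E_{k+1}=0$ and $E_j\le N_j+E_{j+1}$.

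An episode records at most one sample at level $j$, and marks it only if it also explores at a higher level. Level $j$ therefore has at most $E_{j+1}$ marks. By Lemma 4, its full blocks contain at most $\kappa E_{j+1}$ samples. Its $H$ unfinished blocks contain at most $Hn$. Thus
$$
E_j\le Hn+(1+\kappa)E_{j+1}.
$$
Since $\kappa\ge1$, we obtain $E_0\le Hn\sum_{i=0}^k(1+\kappa)^i\le2Hn(1+\kappa)^k$. ∎

**Proof of Lemma 6.** By Lemma 5, each dataset has at most $3H(1+\kappa)^k$ blocks. There are thus at most $3H^3(1+\kappa)^k$ triples consisting of a layer $h$, a level $j$ and a block number. Fix one such triple.

Let $\mathcal G_t$ be the history up to $(s_h^t,a_h^t)$. Let $I_t$ indicate that episode $t$ adds a sample $(\phi_t,y_t,c_t,w_t)$ to this block and that all datasets are sound at its start. For $v\in\mathbb R^d$, define
$$
X_t(v)=I_tw_t\Big[\langle v,\phi_t\rangle\big(\langle\phi_t,\theta_h\rangle-y_t\big)-|\langle v,\phi_t\rangle|\,c_t\Big],
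$$
taken to be zero when $I_t=0$. By Lemma 3, $I_t$ is $\mathcal G_t$-measurable and $\mathbb E[X_t(v)\mid\mathcal G_t]\le0$. Given $\mathcal G_t$, the variable $X_t(v)$ lies in an interval of length $2I_tw_t|\langle v,\phi_t\rangle|$. Hoeffding's lemma and $w_t\le1$ show that
$$
\exp\Big(\sum_{t\le T}X_t(v)-\frac12\sum_{t\le T}I_tw_t\langle v,\phi_t\rangle^2\Big)
$$
is a supermartingale in $T$. By Ville's inequality, with probability at least $1-e^{-\zeta^2}$,
$$
\sum_{t\le T}X_t(v)\le\frac12\sum_{t\le T}I_tw_t\langle v,\phi_t\rangle^2+\zeta^2\qquad\text{for all }T. \tag{7}
$$
Take a $\frac1{2n}$-net of the Euclidean ball of radius $\zeta B$, of size at most $(1+4n\zeta B)^d\le e^{d\ell}$. By (2), inequality (7) holds for all net points and all triples, except with probability
$$
e^{d\ell}\cdot3H^3(1+\kappa)^k\cdot e^{-(d+k+1)\ell}\le\delta .
$$

On this event, we induct over episodes. Suppose that all datasets were sound at the start of every earlier episode, and consider a current block with matrix $\Sigma$. Every sample in it has $I_t=1$.

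Let $\|v\|_\Sigma=\zeta$, so that $\|v\|_2\le\zeta B$, and let $v'$ be the nearest net point. Then $\|v-v'\|_\Sigma\le\sqrt{n+1}/(2n)\le1$, so $\|v'\|_\Sigma\le2\zeta$. Moreover, $|\sum_tX_t(v)-\sum_tX_t(v')|\le2n\|v-v'\|_2\le1$. Applying (7) to $v'$ yields
$$
\sum_tX_t(v)\le2\zeta^2+\zeta^2+1\le4\zeta^2 .
$$
By positive homogeneity, $\sum_tX_t(v)\le4\zeta\|v\|_\Sigma$ for every $v$.

Given $x$, put $v=\Sigma^{-1}x$, so that $\|v\|_\Sigma=\|x\|_{\Sigma^{-1}}$. Then
$$
\begin{aligned}
\langle x,\theta_h-\hat\theta\rangle
&=B^{-2}\langle v,\theta_h\rangle+\sum_iw_i\langle v,\phi_i\rangle\big(\langle\phi_i,\theta_h\rangle-y_i\big)\\
&\le(1+4\zeta)\|x\|_{\Sigma^{-1}}+\sum_iw_ic_i|\langle v,\phi_i\rangle|\ \le\ \operatorname{width}(x).
\end{aligned}
$$
The same bound for $-x$ proves soundness. The calculation also covers empty datasets, and hence the base case. ∎

**Misspecification.** Suppose that $|Q^*(s,a)-\langle\phi(s,a),\theta_h\rangle|\le\xi=1/(2\kappa)$ everywhere, and use $c_i+\xi$ in place of $c_i$ in (3) and in $X_t$. Three changes are needed.

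1. In Lemma 3, a non-exploring action has gap at most $2\Delta/3+2\xi<\Delta$. The conclusion becomes $|\langle\phi,\theta_h\rangle-\mathbb E[y\mid\mathcal G]|\le\mathbb E[c+\xi\mid\mathcal G]$, which still gives $\mathbb E[X_t(v)\mid\mathcal G_t]\le0$.
2. Lemma 4 gives $\sum_i(c_i+\xi)\ge n/\kappa$, so $\sum_ic_i\ge n/(2\kappa)$. Lemma 5 and the count of blocks then hold with $2\kappa$ in place of $\kappa$.
3. In Lemma 6, the net error grows from $1$ to $1+\xi$, which is still at most $\zeta^2$.

## C Missing Proofs in Section 6

**Proof of Lemma 7.** Labels stay in their ranges. In rule 2 we have $|\sigma z|\le4\rho_i/8=\rho_{i+1}$, and in rule 3 we have $|\rho_1z/\gamma|\le\rho_1$. All Bernoulli means lie in $[0,1]$, by (5) and $g_i>-3/16$. A trajectory receives at most one nonzero reward and contains at most $k$ chance pairs. Every feature has norm at most $1$.

In segments $j<k$, each label $f(a)$ depends on $a$ only through $\chi(a)$. In segment $k$, the only hit is $a^*$. Hence every hit $b$ has $f(b)=f(a^*)$.

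We show by backward induction that a state with label $f$ at position $i$ satisfies
$$
V^*=\tfrac12+f(a^*),\qquad Q^*(\cdot,b)=\tfrac12+g_i+\sigma\langle\psi(b),\psi(a^*)\rangle .
$$
The formula for $Q^*$ is immediate under rules 1 and 4. Under rule 2, it follows from the value of the next state. Under rule 3, the action value is
$$
p\Big(\frac12+\frac{\rho_1z(b,a^*)}{\gamma}\Big)+\frac{1-p}{2}+g_L=\frac12+g_L+\sigma z(b,a^*).
$$
A hit is therefore worth $\frac12+f(a^*)\ge\frac12+g_i+2\rho_i$, while a miss is worth at most $\frac12+g_i+\rho_i/2$. This proves the formula for $V^*$ and shows that every miss has gap at least $\rho_i\ge\Delta$.

Finally, take $\theta_h=(1,\psi(a^*))$ inside the window of a chain with secret $a^*$, and $\theta_h=(1,0)$ outside all windows. Waiting states have value $\frac12$ and absorbing states have value $0$, in agreement with their features. ∎

**Proof of Lemma 8.** A transcript $\omega\in([A]\times\{0,1\})^q$ lists the queries and their answers. Let $P_a(\omega)$ be the product of the probabilities of these answers under secret $a$. It depends on neither the player nor $\chi$.

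*Choosing $\chi$.* Draw the values $\chi(a)$ independently and uniformly. For fixed $\omega$ and $j\in[m]$, the variable
$$
Y=\sum_a\mathbf 1\{\chi(a)=j\}\frac{P_a(\omega)}{\max_{a'}P_{a'}(\omega)}
$$
is a sum of independent terms in $[0,1]$. Thus $\mathbb Ee^Y\le e^{2\mathbb EY}$, and $\Pr(Y>2\mathbb EY+2qd)\le e^{-2qd}$. There are $m(2A)^q\le e^{qd}$ pairs $(\omega,j)$. Some map $\chi$ therefore satisfies, for all of them,
$$
\sum_{a:\chi(a)=j}P_a(\omega)\le\frac2m\sum_aP_a(\omega)+2qd\max_aP_a(\omega). \tag{8}
$$

*Bounding the maximum likelihood.* By averaging over its coins, we may take the player to be deterministic. Let $\Omega$ be the set of its $2^q$ possible transcripts, so that $\sum_{\omega\in\Omega}P_a(\omega)=1$ for each $a$.

For $u$ in the unit ball, predict the answer to query $b$ by a Bernoulli law with mean $\frac12+g_L+4\rho_L\langle u_b,u\rangle$. Both answers then have probability at least $3/16$. The logarithmic loss is convex in $u$, and its gradient has norm at most $\frac{16}3\cdot4\rho_L\le48\Delta$.

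Projected online gradient descent on the unit ball, started at the origin with step size $1/(G\sqrt q)$, has regret at most $G\sqrt q$ on every sequence of $q$ convex losses with gradients bounded by $G$ (Zinkevich, 2003). Its predictions define a probability distribution $\hat P$ on $\Omega$ such that
$$
P_a(\omega)\le e^{48\Delta\sqrt q}\hat P(\omega)\le e^{d/2000}\hat P(\omega)\qquad\text{for all }a\text{ and }\omega\in\Omega .
$$
Hence $\sum_{\omega\in\Omega}\max_aP_a(\omega)\le e^{d/2000}$.

*The winning probability.* Sum (8) over $\omega\in\Omega$ and over the at most $T_0H=m/32$ listed values of $j$, and divide by $A$. The player wins with probability at most
$$
\frac m{32}\Big(\frac2m+\frac{2qd\,e^{d/2000}}A\Big)=\frac1{16}\Big(1+\frac{mqd\,e^{d/2000}}{A}\Big).
$$
We have $m\le e^{3\iota}$, $qd\le d^3/\Delta^2\le e^{3\iota}$, $\iota\le c_0d$ and $A\ge e^{d/500}$. The last fraction is therefore at most $1$. ∎

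**Proof of Theorem 3.** Fix $t\le T_0$ and a chain, and condition on episode $t$ selecting that chain. We build a player whose secret is the secret of this chain.

The player draws the other secrets itself. It simulates the learner up to and including the root action of episode $t$, treating every action in the fixed chain as a miss. Rules 2 and 3 and the announcements of chance pairs require no knowledge of the secret.

To simulate rule 4 for an action $b$, the player queries $b$. It uses the answer with probability $\sigma/(4\rho_L)$, and otherwise uses a fresh Bernoulli$(\frac12+g_L)$ variable. This has the correct law whenever $b$ is a miss.

The player lists $\chi(b)$ for every action $b$ played in the chain, which gives at most $T_0H$ values. It gives up if it needs more than $q$ queries.

The simulation and the real interaction can be coupled to agree until the first hit in this chain is chosen, unless the player gives up earlier. Any hit $b$ has $\chi(b)=\chi(a^*)$. The root action of episode $t$ is thus a hit with probability at most
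$$
\Pr(\text{the player wins})+\Pr(\text{the player gives up}).
$$
The first term is at most $1/8$ by Lemma 8. By (5), each earlier episode needs a query with probability at most $\bar p^{\,k}/R$. Moreover,
$$
q\ge\frac{d^2}{2\cdot10^{10}\Delta^2},\qquad R\ge\frac{H}{2(k+1)\log_2(1/\Delta)},\qquad \frac1{\bar p}\ge\frac{c_0\sqrt{d/\iota}}\Delta .
$$
The definition of $T_0$ now gives $T_0\bar p^{\,k}/R\le q/8$. By Markov's inequality, the second term is also at most $1/8$.

The root action therefore misses with probability at least $3/4$. By Lemma 7, episode $t$ has expected suboptimality at least $3/128>1/50$. Summing over $t\le\min\{T,T_0\}$ and fixing the worst secrets completes the proof. ∎

**Proof of Corollary 2.** Use the construction with $k=0$. Start each episode as before with probability $\Delta^\alpha$, and otherwise start it in an absorbing state. Chain states have margin at least $\Delta$, and all other states have infinite margin. A state of margin less than $\varepsilon$ is thus visited with probability zero if $\varepsilon\le\Delta$, and with probability at most $\Delta^\alpha\le\varepsilon^\alpha$ otherwise.

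Condition on which episodes start in an absorbing state. These episodes reveal nothing about the secrets, so Theorem 3 applies to the remaining ones. Their number is binomial with mean $T\Delta^\alpha=d^2H/\Delta^2\ge T_0$, and hence is at least $T_0$ with probability at least $1/2$. The regret is therefore at least
$$
\frac{T_0}{100}=\widetilde\Omega\Big(\frac{d^2H}{\Delta^2}\Big)=\widetilde\Omega\big((d^2H)^{\alpha/(2+\alpha)}T^{2/(2+\alpha)}\big). \qquad∎
$$
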